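\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\title{On branching programs with several heads over one variable order and CNFs of bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider non-deterministic branching programs that scan a single permutation of the
variables with $c$ heads. Each head moves in one direction, forward or backward. The moves may be
interleaved in any way, depending on the input, and only consistent paths are restricted.
The model contains non-deterministic semantic $c$-{\sc obdd}s, for which Razgon proved an
$n^{\Omega(k/c)}$ lower bound on {\sc cnf}s of primal treewidth $k$. Two heads already compute
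his {\sc cnf}s in {\sc fpt} size.
We show that, for every $c$ and every $k$ above a threshold of order $c^6$, there are $3$-{\sc cnf}s
of primal treewidth at most $k$ for which $c$ heads require size $n^{k/\gamma}$, where
$\gamma=O(c^{13}\log 2c)$. Next, we separate the model from sentential decision diagrams,
even when it has $(\log n)^{1/20}$ heads. Finally, the same construction proves a conjecture of Razgon:
for fixed $c$ and all large $k$, there are arbitrarily large $n$-vertex graphs of treewidth at most $k$
such that any $c$ subgraphs covering the edges include one of pathwidth $\Omega_c(k\log n)$.
\end{abstract}

\section{Introduction}
A {\sc cnf} with $n$ variables and primal treewidth $k$ has an Ordered Binary Decision Diagram
({\sc obdd}) of size $n^{O(k)}$ \cite{FPV} and a Sentential Decision Diagram ({\sc sdd}) of size
$O(2^kn)$ \cite{SDD}. The second bound is {\sc fpt}, that is, of the form $f(k)n^{O(1)}$.
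Razgon showed that the first cannot be made {\sc fpt} \cite{RazKR}, and in \cite{Raz} he examined how
much the model can be relaxed while keeping such a lower bound. He proved a bound of
$\Omega(n^{k/(8c-4)})$ for non-deterministic semantic $c$-{\sc obdd}s ($c$-{\sc nsobdd}s).
In these programs, every consistent path makes $c$ passes over the same permutation of the
variables, one pass after another.

In this paper we let the passes run concurrently. The program has $c$ heads on one
permutation. Each head moves either forward or backward, and may read the variable under it any number
of times. Which head moves next may depend on the input and on the non-deterministic choices.
We call such a program a \emph{$c$-head {\sc nsobdd}}. A head that reverses its direction $r$ times
can be replaced by $r+1$ heads, so a bounded number of reversals is covered as well.

Concurrent heads can compare distant parts of the permutation without storing either part, and this
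makes the model exponentially stronger than $c$-{\sc nsobdd}s. In particular, the hard
{\sc cnf}s of \cite{RazKR,Raz} have two-head programs of size $2^{O(k)}n$. Large matching width, the
graph parameter on which those papers rely, no longer implies large size.

Our main result is that the exponent nevertheless remains linear in $k$ for every fixed number of heads.
For every $c$ and every $k\geq 8(c^2+1)^3+2$, we construct an infinite class of monotone $3$-{\sc cnf}s of primal
treewidth at most $k$ whose $c$-head {\sc nsobdd}s have size at least $n^{k/\gamma}$, where
$\gamma=O(c^{13}\log 2c)$. If all heads move forward, then $k\geq 4c^2+6$ suffices and
$\gamma=O(c^5\log 2c)$. For fixed $c$, the {\sc obdd} upper bound shows that the exponent is optimal up to a constant
factor. The dependence on $c$ is worse than in \cite{Raz}: what we gain is the
generality of the model. The theorem does not cover programs whose heads follow unrelated permutations.

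Our second result extends the separation from {\sc sdd}s given in \cite{Raz}. For every fixed $c$, there are
functions with {\sc sdd}s of size $O(n^2)$ for which $c$ heads require size $n^{\Omega_c(\log n)}$.
There is also a single family with {\sc sdd}s of size $O(n^2)$ that requires superpolynomial size even with
$(\log n)^{1/20}$ heads.

Our third result is graph-theoretic. The \emph{$c$-pathwidth} of a graph is the least $w$ such that the
graph is a union of $c$ graphs of pathwidth at most $w$. Razgon conjectured
\cite[Conjecture 1]{RazSplit} that for every $c$ there is a class of graphs of unbounded treewidth whose
$c$-pathwidth is $\Omega_c(tw\cdot\log n)$. We prove the conjecture. Consequently, the non-{\sc fpt} lower bound
for separable monotone read-$c$-times programs, derived from it in \cite[Theorem 5]{RazSplit}, holds
unconditionally.

All three results rest on one lemma about unions of intervals (Lemma \ref{intervals}). Our graphs come
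from a tree whose branching does not depend on its height. A weight function guides us down the tree
so that no new interval crosses an endpoint of an old one. A bounded number of ancestors can then stand for the whole
path, and every level of the tree contributes to the lower bound.

We now turn to related work. For fixed primal treewidth, the closest lower bounds known to us are that of
\cite{Raz} and the bound for syntactic non-deterministic read-once programs in \cite{RazRO}.
Both use {\sc cnf}s in which the number of occurrences of a variable is bounded in terms of $k$.
All such {\sc cnf}s are conjunctions of two {\sc obdd}s of {\sc fpt} size \cite{RazSplit}. In our
{\sc cnf}s the number of occurrences is unbounded. Interleaved monotone sequences of reads also arise
in the analysis of oblivious algebraic branching programs in \cite{AFSSV}.

The idea of defeating several heads by nested pairs of blocks is due to Yao and Rivest \cite{YR}.
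Lower bounds for heads with few reversals were proved by Hromkovi\v{c} \cite{Hrom}.
In those works the order of the input is prescribed. Here the program chooses it, and
the difficulty is to find nested blocks, joined by matchings of size $\Omega_c(k\log n)$, in \emph{every} order.
Nested single edges are the obstructions to queue layouts \cite{HR}, and the two-level patterns that we use
for backward heads are analogues of the obstructions to mixed layouts found in \cite{HMP}.
Many nested edges are forced in graphs of bounded treewidth in \cite{Wiechert} and in the recent preprint
\cite{Queue}. The latter, like this paper, builds a bipartite graph from a tree whose nodes carry small sets of
vertices. Ramsey-type results on edge partitions of graphs of bounded treewidth appear in \cite{DOSV}.
As far as we know, none of these works gives a bound that grows as $\log n$ at fixed treewidth.

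Section \ref{prelim} defines the model and illustrates its power. Section \ref{lbtw} describes the
{\sc cnf}s and derives the first two results from a technical theorem, which is proved in
Section \ref{lbpattern}. Section \ref{cpw} proves the conjecture.

\section{Preliminaries} \label{prelim}
Logarithms are to base $2$. An \emph{interval} of a linearly ordered set is a finite non-empty set of
consecutive elements. For intervals $I$ and $I'$, we write $I<I'$ if all of $I$ precedes all of $I'$.

Our branching programs are those of \cite{Raz}. A \emph{non-deterministic branching program} $Z$
is a directed acyclic graph, possibly with parallel edges, with one root and one leaf. An edge may carry a literal,
in which case it \emph{reads} the variable of that literal. A root-leaf path is \emph{computational}
if it does not carry two opposite literals. An assignment is accepted if it satisfies all the literals of some
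root-leaf path. The size $|Z|$ is the number of nodes.

Let $SV$ be a permutation of the variables. A sequence of variables is \emph{forward} if it is
non-decreasing with respect to $SV$, and \emph{backward} if it is non-increasing.

\begin{definition}
$Z$ is a \emph{$c$-head {\sc nsobdd}} if there is a permutation $SV$ such that the labelled edges of
every computational path can be partitioned into $c$ subsequences, called \emph{heads}, each reading a forward
or a backward sequence of variables. It is \emph{one-way} if all the heads can be taken to be forward.
\end{definition}

The subsequences need not be contiguous, and the partition may differ from path to path.
A $c$-{\sc nsobdd} is the special case in which the subsequences are contiguous and strictly increasing.

The \emph{primal graph} of a {\sc cnf} joins two variables whenever they share a clause. The treewidth of a {\sc cnf}
always means the treewidth of this graph. A \emph{tree decomposition} of a graph assigns sets of vertices, called bags, to the nodes of
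a tree, so that every edge lies in a bag and the bags containing any given vertex form a non-empty subtree.
Its width is the maximum bag size minus one. \emph{Treewidth} is the minimum width of such a decomposition, and
\emph{pathwidth} is the minimum when the tree must be a path.

As in \cite{Raz}, the formula $CNF(G)$ of a graph $G$ has a variable $X_u$ for every vertex $u$, and a variable
$X_{u,v}$ and a clause $(X_u\vee X_{u,v}\vee X_v)$ for every edge $\{u,v\}$. The hard formulas of
\cite{Raz} are $F_{r,k}=CNF(CT_{r,k})$. Here $CT_{r,k}$ results from the complete binary tree of height $r$ by replacing
each node with a $k$-clique and completely joining the cliques of adjacent nodes.

A \emph{$q$-queue layout} of a graph is an order of its vertices together with a partition of its edges into $q$ classes,
none of which contains edges $\{u,v\}$ and $\{u',v'\}$ with $u<u'<v'<v$.

\begin{proposition} \label{power}
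\begin{enumerate}
\item $F_{r,k}$ has a one-way $2$-head {\sc nsobdd} of size $O(4^kn)$, where $n$ is its number of variables.
\item If $G$ has a $q$-queue layout, then $CNF(G)$ has a one-way $(q+2)$-head {\sc nsobdd} of size $|E(G)|+1$.
\end{enumerate}
\end{proposition}

{\bf Proof.}
For the first statement, list the nodes of the binary tree in breadth-first order. The block of a node
consists of its $k$ vertex variables, followed by the variables of the edges inside its clique and of the edges to the
clique of its parent. The first head scans all the blocks. Before it enters the blocks of the two
children of a node, the second head reads the vertex variables of that node. Thus the second head also moves forward.
The program stores the values of the current clique and of its parent clique, and checks each clause
when it reads its edge variable. It makes at most $2n$ reads and stores at most $2k$ bits.

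For the second statement, sort the edges of $G$ by their right ends, breaking ties by their left ends.
Represent each clause by three parallel edges carrying its literals, and connect these gadgets in series in
the sorted order. Let $SV$ list the vertex variables in the order of the layout, and then the edge variables
in the sorted order. One head reads the edge variables and another reads the right ends. Within each class
the left ends are non-decreasing, so one further head per class reads them.
$\blacksquare$

The $s\times s$ grid, listed row by row, has a $2$-queue layout. Its formula therefore has linear size
with four heads, whereas the results of \cite{Raz} give a lower bound of $2^{s/(4c-2)}$ for $c$-{\sc nsobdd}s.
Also, graphs of treewidth $k$ have $(2^k-1)$-queue layouts \cite{Wiechert}. Hence a superlinear lower bound for
formulas $CNF(G)$ must assume that $k$ is large in terms of $c$.

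\section{Lower bound in terms of treewidth} \label{lbtw}
We first define the graphs and estimate their treewidth and size. We then state the main technical theorem and
deduce from it the lower bound in terms of treewidth and the separation from {\sc sdd}s.

Let $K,t,h$ be positive integers. We define a rooted tree $T_{K,h}$ with $h$ levels, in which every node $a$
carries a set $B(a)$ of at most $K+1$ nodes. The root is at level $1$, and its set consists of the root itself.
Let $a$ be a node at a level smaller than $h$. For every $B'\subseteq B(a)$ with $|B'|=\min(K,|B(a)|)$, the node $a$ has
$4K$ children $b$ with $B(b)=B'\cup\{b\}$. Thus, when going down the tree, we may choose which $K$ nodes to retain, and
each choice is available in $4K$ copies.

The graph $G_{K,t,h}$ is bipartite, and we call the vertices of its two parts \emph{rows} and \emph{columns}.
\begin{itemize}
\item Every node $a$ of $T_{K,h}$ has its own set $U_a$ of $t$ rows. We put $U(a)=\bigcup_{b\in B(a)}U_b$.
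\item Every leaf $a$ has its own set of $(K+1)t^2h$ columns. The neighbourhood of each of them is $U(a)$.
\end{itemize}

\begin{lemma} \label{size}
Let $k\geq (K+1)t$ and $h\geq\log k$. Then $G_{K,t,h}$ and $CNF(G_{K,t,h})$ have treewidth at most $k$, and
the number $n$ of variables of $CNF(G_{K,t,h})$ satisfies
\[ h\leq \log n\leq 2h\log(16K). \]
\end{lemma}

{\bf Proof.}
Give each node $a$ of $T_{K,h}$ the bag $U(a)$. The nodes $a$ with $b\in B(a)$ form a subtree rooted at $b$.
For every column $v$ of a leaf $a$, attach to $a$ the bag $U(a)\cup\{v\}$. This is a tree decomposition of
$G_{K,t,h}$ of width at most $(K+1)t$. To obtain one for the primal graph, attach a bag of size $3$ for each
clause. As $k\geq 2$, the width stays at most $k$.

A node has at most $4K(K+1)\leq 8K^2$ children, so the tree has at most $(8K^2)^h$ nodes. A node accounts for
$t$ rows, at most $k^2h$ columns and at most $k^3h$ edges, hence for at most
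$3hk^3\leq 4^h8^h$ variables. Therefore $n\leq(16K)^{2h}$. On the other hand, there are at least $4^{h-1}$ leaves, each with
at least two columns, so $n\geq 2^h$.
$\blacksquare$

The next theorem is proved in Section \ref{lbpattern}.

\begin{theorem} \label{tech}
Let $Z$ be a $c$-head {\sc nsobdd} computing $CNF(G_{K,t,h})$. Let $d=4(c^2+1)^3$; if $Z$ is one-way, we may
instead take $d=2(c^2+1)$. If $K\geq 2d+1$, then
\[ \log|Z|\geq \frac{th}{28cd}. \]
\end{theorem}

\begin{theorem} \label{main}
For every $c\geq 1$ and $k\geq 8(c^2+1)^3+2$, there is an infinite class of monotone $3$-{\sc cnf}s of treewidth
at most $k$ such that every $c$-head {\sc nsobdd} computing a member with $n$ variables has size at least
$n^{k/\gamma}$, where $\gamma=O(c^{13}\log 2c)$ depends only on $c$. For one-way programs the same holds for every
$k\geq 4c^2+6$, with $\gamma=O(c^5\log 2c)$.
\end{theorem}

{\bf Proof.}
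Take $d$ as in Theorem \ref{tech} and put $K=2d+1$. In both cases the assumption on $k$ says that $k\geq K+1$.
Put $t=\lfloor k/(K+1)\rfloor$, so that $t\geq k/(4d+4)$. The class consists of $CNF(G_{K,t,h})$ for all $h\geq\log k$.
By Lemma \ref{size} and Theorem \ref{tech}, it has the required properties with
$\gamma=224\,cd(d+1)\log(32d+16)$.
$\blacksquare$

\begin{theorem} \label{sdd}
\begin{enumerate}
\item For every fixed $c$, there is an infinite family of functions that have {\sc sdd}s of size $O(n^2)$ and
require $c$-head {\sc nsobdd}s of size $n^{\Omega_c(\log n)}$.
\item There is an infinite family of functions that have {\sc sdd}s of size $O(n^2)$ and, for all
$c\leq(\log n)^{1/20}$, require $c$-head {\sc nsobdd}s of size at least $2^{(\log n)^{1.3}}$.
\end{enumerate}
\end{theorem}

{\bf Proof.}
In both parts we use $CNF(G_{K,t,h})$ with $t=\lfloor h/(K+1)\rfloor$ and $h$ sufficiently large.
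By Lemma \ref{size} with $k=h$, the treewidth is at most $h\leq\log n$. A {\sc cnf} of treewidth $k$ has an {\sc sdd}
of size $O(2^kn)$ \cite{SDD}, which gives the upper bounds. Let $d=4(c^2+1)^3$.

For the first part take $K=2d+1$. Then $t$ and $h$ are both $\Omega_c(\log n)$, and Theorem \ref{tech} applies.

For the second part take $K=\lfloor h^{1/3}\rfloor$. Then $\log n=h^{1+o(1)}$, so $c\leq h^{0.05+o(1)}$ and
$d\leq h^{0.3+o(1)}$. In particular, $K\geq 2d+1$ for large $h$. Theorem \ref{tech} gives
$\log|Z|\geq h^{5/3-0.35-o(1)}$, which exceeds $(\log n)^{1.3}$ for large $h$.
$\blacksquare$

\section{Lower bound in terms of nested matchings} \label{lbpattern}
Matching width asks for one large matching in every order of the vertices. We need several large matchings in
prescribed relative positions.

Let $G$ be a bipartite graph with a linear order on its rows and a linear order on its columns.
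A \emph{box} is a product $U'\times V'$ of an interval of rows and an interval of columns. For an integer $m\geq 1$,
the box is \emph{$m$-rich} if $G$ has a matching of size $m$ between $U'$ and $V'$.
Boxes $U_1\times V_1,\dots,U_q\times V_q$ with $U_1<\dots<U_q$ form an \emph{ascending chain} if $V_1<\dots<V_q$,
and a \emph{descending chain} if $V_q<\dots<V_1$.

\begin{definition}
A \emph{$(q,m)$-chain} is a chain of $q$ boxes, all $m$-rich. A \emph{$(q,m)$-diamond} consists of a chain of $q$
\emph{outer} boxes together with a $(q,m)$-chain of the opposite direction inside each outer box.
\end{definition}

Theorem \ref{tech} is a combination of the following two statements.

\begin{theorem} \label{engine}
Let $G$ be bipartite and let $Z$ be a $c$-head {\sc nsobdd} computing $CNF(G)$. Order the rows and the columns as their
variables are ordered in the permutation of $Z$, and let $q=c^2+1$. Suppose that there is a $(q,m)$-diamond, or that
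$Z$ is one-way and there is a descending $(q,m)$-chain. Then $2^m\leq q^2|Z|^{2c}$.
\end{theorem}

\begin{theorem} \label{patterns}
Let $q\geq 2$, $d\in\{2q,4q^3\}$, $K\geq 2d+1$ and $m+2<th/(4d)$. For all orders of its rows and columns,
$G_{K,t,h}$ has a descending $(q,m)$-chain if $d=2q$, and a $(q,m)$-diamond if $d=4q^3$.
\end{theorem}

They are proved in Sections \ref{secengine} and \ref{secpatterns}, respectively.

{\bf Proof of Theorem \ref{tech}.}
Let $q=c^2+1$ and $m=\lfloor\log(q^2|Z|^{2c})\rfloor+1$. By Theorem \ref{engine}, the orders given by $Z$ admit no
$(q,m)$-diamond and, if $Z$ is one-way, no descending $(q,m)$-chain. By Theorem \ref{patterns},
\[ \frac{th}{4d}\leq m+2\leq 2c\log|Z|+2\log q+3. \]
We have $2\log q+3\leq 5+4\log c\leq 5c$. Also $|Z|\geq 2$, since the function is not constant.
Hence the right-hand side is at most $7c\log|Z|$.
$\blacksquare$

\subsection{Proof of Theorem \ref{engine}} \label{secengine}
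The proof combines the counting of pairs of heads from \cite{YR} with the splicing of paths from \cite{Raz}.
Let ${\bf R}$ be the set of the $q^2$ inner boxes of the diamond, or of the $q$ boxes of the chain.
Distinct boxes of ${\bf R}$ share no row and no column. We say that an edge of $Z$ reads a vertex $u$ if it reads $X_u$.

\begin{lemma} \label{split}
For every computational path $P$ of $Z$, there are a box $U'\times V'\in{\bf R}$ and a decomposition of $P$ into
consecutive subpaths $P_0,Q_1,P_1,\dots,Q_c,P_c$, possibly without edges, such that vertices of $U'$ are read only on
$Q_1,\dots,Q_c$ and vertices of $V'$ are read only on $P_0,\dots,P_c$.
\end{lemma}

{\bf Proof.}
Fix the heads of $P$ and a direction for each of them, all forward in the case of a chain.
For a head $\alpha$ and an interval $I$ of rows or of columns,
let $P(\alpha,I)$ be the edge set of the shortest subpath of $P$ containing all the edges of $\alpha$ that read a vertex
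of $I$. This set is empty if there are no such edges. If $I<I'$, then all of $P(\alpha,I)$ precedes all of $P(\alpha,I')$ when
$\alpha$ is forward, and follows it when $\alpha$ is backward.

An ordered pair $(\alpha,\beta)$ of heads, possibly equal, \emph{compares} a box $U'\times V'$ if
$P(\alpha,U')\cap P(\beta,V')\neq\emptyset$. Suppose that the pair compares two boxes of ${\bf R}$, and pick an edge from each of the
two intersections. The order of these two edges on $P$ is determined by the order of the row intervals and the direction
of $\alpha$. It is also determined by the order of the column intervals and the direction of $\beta$. So the two boxes form an
ascending chain if $\alpha$ and $\beta$ have the same direction, and a descending chain otherwise.

There are $c^2<q$ pairs of heads. In the case of a descending chain and forward heads, each pair compares at
most one box, so some box is compared by no pair. In the case of a diamond, each pair either compares boxes within at most one
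outer box, or compares at most one box within each outer box. Choose an outer box within which the pairs of the first kind
compare nothing. One of its $q$ inner boxes is not compared by any pair of the second kind either.

So let $U'\times V'\in{\bf R}$ be compared by no pair. The union of the $c$ sets $P(\alpha,U')$ contains every edge
reading a vertex of $U'$ and no edge reading a vertex of $V'$. It consists of at most $c$ edge-disjoint subpaths of $P$.
We take these as the $Q_i$, adding paths without edges if necessary.
$\blacksquare$

{\bf Proof of Theorem \ref{engine}.}
Fix a matching $M_R$ of size $m$ in every $R\in{\bf R}$. The union $M$ of these matchings is a matching.
Let ${\bf S}$ be the set of assignments in which, for each $\{u,v\}\in M$, the variable $X_{u,v}$ is false and
exactly one of $X_u,X_v$ is true, while all remaining variables are true. These assignments satisfy $CNF(G)$, and there are
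$2^{m|{\bf R}|}$ of them.

For each $S\in{\bf S}$, choose a computational path whose literals are satisfied by $S$, and apply Lemma \ref{split} to it.
The \emph{signature} of $S$ consists of the resulting box $R$, the sequence of the first and last nodes of $Q_1,\dots,Q_c$, and
the values of $S$ on the ends of the edges of $M\setminus M_R$. The number of signatures is at most
$q^2|Z|^{2c}2^{m(|{\bf R}|-1)}$. It therefore suffices to show that distinct assignments have distinct signatures.

Suppose that $S\neq S'$ have the same signature, with box $R=U'\times V'$. They differ only on variables of vertices of
$U'\cup V'$. Exchanging their names if necessary, there is $\{u,v\}\in M_R$, with $u\in U'$, such that $X_u$ is
false in $S$ and $X_v$ is false in $S'$. Let $S^*$ agree with $S'$ on the variables of $V'$ and with $S$ elsewhere.
Then $S^*$ falsifies the clause of $\{u,v\}$.

Take the subpaths $Q_i$ from the path of $S$ and the subpaths $P_i$ from the path of $S'$. Their ends match,
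so they form a root-leaf path. The $Q_i$ read no vertex of $V'$, and $S^*$ agrees with $S$ outside $V'$. The $P_i$ read no vertex
of $U'$, and $S^*$ agrees with $S'$ outside $U'$. Thus $S^*$ satisfies every literal of the new path and is accepted by $Z$,
a contradiction.
$\blacksquare$

\subsection{Proof of Theorem \ref{patterns}} \label{secpatterns}
We show that, if the required pattern is absent, then almost all neighbours of each row can be covered by a few
intervals, with no column covered too often. We then show that this is impossible in $G_{K,t,h}$.
Throughout, we identify the columns with consecutive integers.

\begin{definition}
A \emph{$(d,\mu)$-cover} assigns to every row $u$ a union $I(u)$ of at most $d$ intervals of columns, so that
every column belongs to $I(u)$ for at most $d\mu$ rows $u$, and every row $u$ has at most $2d\mu$ neighbours outside $I(u)$.
\end{definition}

\begin{lemma} \label{nochain}
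If $G$ has no ascending $(q,m)$-chain, or has no descending $(q,m)$-chain, then it has a $(2q,m+2)$-cover.
\end{lemma}

{\bf Proof.}
Reversing the columns if necessary, assume that there is no ascending $(q,m)$-chain. Put $\mu=m+2$.
For a row $u$ and a column $v$, let $\rho(u,v)$ be the maximum length of an ascending chain of $m$-rich boxes that uses only rows
smaller than $u$ and columns smaller than $v$. Then $0\leq\rho\leq q-1$, and $\rho$ is non-decreasing in both arguments.

\begin{claim} \label{flat}
If $u\leq u'$, $v\leq v'$ and $\rho(u,v)=\rho(u',v')$, then the box $[u,u']\times[v,v']$ is not $\mu$-rich.
\end{claim}

{\bf Proof.}
Otherwise the box is still $m$-rich after the removal of row $u'$ and column $v'$. Appending this smaller box to a chain
counted by $\rho(u,v)$ gives $\rho(u',v')>\rho(u,v)$.
$\square$

Fix $j\in\{0,\dots,q-1\}$ and consider the rows $u$ for which $\{v:\rho(u,v)=j\}$ is non-empty. This set is an interval
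$[l(u),r(u)]$. Here $l(u)$ is the first column with $\rho(u,v)\geq j$ and $r(u)$ is the last with $\rho(u,v)\leq j$, so both
are non-increasing in $u$. In particular,
\begin{equation} \label{proper}
l(u)<l(u') \quad\text{implies}\quad r(u)\leq r(u').
\end{equation}

Divide these rows into groups as follows. At step $i=1,2,\dots$, let $s_i$ be the least $r(u)$ among the remaining rows.
Group $i$ consists of the remaining rows whose interval contains $s_i$, and these rows are removed.
Every row that is left has $l(u)>s_i$. A row $u$ of group $i$ therefore satisfies
\[ s_{i-1}<l(u)\leq s_i\leq r(u)\leq s_{i+1}, \]
where $s_0=-\infty$ and the term after the last $s_i$ is $+\infty$. The last inequality follows from \eqref{proper}, applied
to $u$ and the row that defines $s_{i+1}$.

Split the interval of such a row into its \emph{left piece} $[l(u),s_i]$ and its possibly empty \emph{right piece}
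$[s_i+1,r(u)]$. By the displayed inequalities, all left pieces containing a given column have the same right end, and all
right pieces containing a given column have the same left end.

We \emph{trim} a piece of $u$ by keeping only those columns $v$ for which the piece contains at least $\mu$ neighbours of $u$
that are $\leq v$ and at least $\mu$ that are $\geq v$. What remains is an interval or is empty, and fewer than $2\mu$ neighbours
of $u$ are discarded.

Suppose that a column $v$ lies in the trimmed left pieces of $\mu$ rows. These pieces have a common right end $s$ before trimming,
and each of the rows has at least $\mu$ neighbours in $[v,s]$. Hence the rows can be matched greedily into $[v,s]$.
If $u$ and $u'$ are the first and the last of them, then $[u,u']\times[v,s]$ is $\mu$-rich and
$\rho(u,v)=\rho(u',s)=j$, contrary to Claim \ref{flat}. For right pieces, the same argument applies to the interval from their common left end to $v$.
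So, for our fixed $j$, each column lies in fewer than $2\mu$ trimmed pieces.

Let $I(u)$ be the union of the trimmed pieces of $u$ over all $j$. A row has at most $2q$ pieces, and before trimming they
partition the columns. So $u$ has at most $4q\mu$ neighbours outside $I(u)$, and each column lies in at most $2q\mu$ of the sets $I(u)$.
$\blacksquare$

For diamonds we use a theorem of Tardos \cite{Tardos}. Consider a finite family of sets, each the union of an interval
on one line and an interval on a second, disjoint line. If the family has no $\nu+1$ pairwise disjoint members, then some set of
at most $2\nu$ points meets all its members. For intervals with integer ends, the points can be rounded to integers.

\begin{lemma} \label{nodiamond}
If $q\geq 2$ and $G$ has no $(q,m)$-diamond, then it has a $(4q^3,m+2)$-cover.
\end{lemma}

{\bf Proof.}
Put $\mu=m+2$. Call a box \emph{mixed} if it contains both an ascending and a descending $(q,m)$-chain. Suppose that there are
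$(q-1)^2+1$ mixed boxes, no two of which share a row or a column. By the Erd\H{o}s--Szekeres theorem, $q$ of them form a chain.
Each contains a $(q,m)$-chain of the opposite direction, so we obtain a diamond, a contradiction.

By the theorem of Tardos, there is therefore a set $X$ of at most $2(q-1)^2$ rows and columns such that every mixed box uses a
member of $X$. Removing $X$ divides the rows into at most $g=2(q-1)^2+1$ intervals, and likewise the columns.
No product of two such intervals is mixed. By Lemma \ref{nochain}, the subgraph induced by each product has a $(2q,\mu)$-cover.

For a row $u\notin X$, let $I(u)$ be the union of its sets in these covers. For a row $u\in X$, let $I(u)$ consist of all columns.
Each row receives at most $2qg$ intervals and has at most $4qg\mu+|X|$ neighbours outside them. Each column is covered
at most $2qg\mu+|X|$ times. Since $2qg+|X|\leq 4q^3$, this is a $(4q^3,\mu)$-cover.
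$\blacksquare$

The next lemma is proved in Section \ref{secintervals}. Here we need only the case $p=1$. The general case is used in Section \ref{cpw}.

\begin{lemma} \label{intervals}
Let $d,p\geq 1$ and $K\geq\sum_{i=0}^p(2dp)^i$. Assign to every row $u$ of $G_{K,t,h}$ a union $I(u)$ of at most $d$ intervals of integers.
Suppose that for every leaf $a$ of $T_{K,h}$ there is a set of at most $p$ integers that meets $I(u)$ for all $u\in U(a)$.
Then some integer belongs to $I(u)$ for at least $th/(4p^2)$ rows $u$.
\end{lemma}

{\bf Proof of Theorem \ref{patterns}.}
Suppose that the required pattern is absent. By Lemma \ref{nochain} or Lemma \ref{nodiamond}, there is a $(d,\mu)$-cover with $\mu=m+2$,
and $d\mu<th/4$ by assumption. Let $a$ be a leaf. Each of the at most $(K+1)t$ rows $u\in U(a)$ is adjacent to all $(K+1)t^2h$ columns
of $a$, and fewer than $th$ of these lie outside $I(u)$. Hence some column of $a$ belongs to $I(u)$ for all $u\in U(a)$.
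By Lemma \ref{intervals} with $p=1$, some column is covered at least $th/4>d\mu$ times, contrary to the definition of a cover.
$\blacksquare$

\subsection{Proof of Lemma \ref{intervals}} \label{secintervals}
Let $H_1,\dots,H_i$ be a sequence of sets of integers. An index $j$ is \emph{$p$-critical} for the sequence if some set of at most $p$
integers meets each of $H_{j+1},\dots,H_i$ and is disjoint from $H_j$. A set of at most $p$ integers that meets $H_j$ for all
$p$-critical $j$ meets every member of the sequence: otherwise the last member it misses would have a $p$-critical index.
We bound the number of critical indices by a branching argument of the kind used for representative families \cite{Monien}.

\begin{lemma} \label{critical}
Suppose that each $H_j$ is given as a union of at most $e$ intervals and that, whenever $j<j'$, each interval of $H_{j'}$ is either contained in $H_j$
or disjoint from $H_j$. Then at most $1+e+\dots+e^p$ indices are $p$-critical.
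\end{lemma}

{\bf Proof.}
We use induction on $p$. For $p=0$, only the last index is critical. Let $p\geq 1$, and let $j<i$ be $p$-critical, as witnessed by a set $X$.
Some $x\in X$ lies in an interval $L$ of $H_i$. Consider the subsequence of $H_1,\dots,H_{i-1}$ formed by the sets disjoint from $L$.
By assumption, these are exactly the sets that do not contain $x$. So $H_j$ is one of them, and $X\setminus\{x\}$ shows that its index is
$(p-1)$-critical for the subsequence. The subsequence depends only on $L$, for which there are at most $e$ choices.
Counting the index $i$ as well, we get at most $1+e(1+e+\dots+e^{p-1})$ indices.
$\blacksquare$

{\bf Proof of Lemma \ref{intervals}.}
Put $e=2dp$ and $\tau=t/(2p)$. For a node $a$ of $T_{K,h}$ and an integer $x$, let $\lambda_a(x)$ be the number of rows $u\in U_a$ with
$x\in I(u)$. Define weights from the leaves upwards by
\begin{equation} \label{weight}
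w_a(x)=\lambda_a(x)+\frac12\sum_{b\text{ child of }a}w_b(x).
\end{equation}
Each $w_a$ is non-negative and has finite support.

Consider the maximal intervals on which $w_a\geq\tau$. Such an interval is a \emph{zone} of $a$ if it contains a point with
$\lambda_a\geq 2\tau$. Let $H(a)$ be the union of the zones of $a$. As $w_a\geq\lambda_a$, every point with $\lambda_a\geq 2\tau$ lies in $H(a)$.
If $[x,y]$ is a zone of $a$, we call $x-1$ and $y+1$ \emph{guards} of $a$. By maximality, $w_a<\tau$ at every guard of $a$.

\begin{claim} \label{zones}
Every node has at most $e$ zones.
\end{claim}

{\bf Proof.}
Let $[x,y]$ be a zone of $a$. Then $\lambda_a(x-1)<\tau$, while $\lambda_a\geq 2\tau$ somewhere in $[x,y]$.
So more than $\tau$ of the intervals assigned to the rows of $U_a$ start in $[x,y]$. There are at most $dt$ such intervals in total,
the zones are disjoint, and $dt/\tau=e$.
$\square$

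For a downward path $a_1,\dots,a_i$ from the root, let $Y_i$ be the set of all guards of $a_1,\dots,a_i$, with $Y_0=\emptyset$.
Let $W_i$ be the set of nodes $a_j$ such that $j$ is $p$-critical for $H(a_1),\dots,H(a_i)$.

\begin{claim} \label{path}
There is a root-leaf path $a_1,\dots,a_h$ such that, for every $i$,
\[ \sum_{y\in Y_{i-1}}w_{a_i}(y)<\tau \qquad\text{and}\qquad W_i\subseteq B(a_i). \]
\end{claim}

{\bf Proof.}
Both conditions hold for the root. Suppose that $a_1,\dots,a_i$ have been chosen, with $i<h$.
By the first condition, no zone of one of these nodes contains a guard of an earlier node. Such a zone is therefore
contained in, or disjoint from, each zone of each earlier node. By Claim \ref{zones} and Lemma \ref{critical}, $|W_i|\leq K$.
Choose $B'$ with $W_i\subseteq B'\subseteq B(a_i)$ and $|B'|=\min(K,|B(a_i)|)$.

The node $a_i$ has at most $2e$ guards, so $\sum_{y\in Y_i}w_{a_i}(y)<(2e+1)\tau$. By \eqref{weight} and $K\geq e+1$,
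\[ \sum_{b\text{ child of }a_i}\ \sum_{y\in Y_i}w_b(y)<(4e+2)\tau\leq 4K\tau. \]
Hence one of the $4K$ children $b$ with $B(b)=B'\cup\{b\}$ satisfies $\sum_{y\in Y_i}w_b(y)<\tau$. Take it as $a_{i+1}$.
An index $j\leq i$ that is $p$-critical for the longer sequence is also $p$-critical for the shorter one. Thus
$W_{i+1}\subseteq W_i\cup\{a_{i+1}\}\subseteq B(a_{i+1})$.
$\square$

Fix this path, and let $X$ be a set of at most $p$ integers that meets $I(u)$ for all $u\in U(a_h)$.
For each $a\in B(a_h)$, some $x\in X$ has $\lambda_a(x)\geq t/p=2\tau$, so $X$ meets $H(a)$.
Since $W_h\subseteq B(a_h)$, the set $X$ meets all of $H(a_1),\dots,H(a_h)$. Some $x\in X$ therefore lies in at least $h/p$ of these sets, and
\[ \sum_{i=1}^h w_{a_i}(x)\geq\frac{h\tau}{p}=\frac{th}{2p^2}. \]
By \eqref{weight}, $w_a(x)$ is the sum of $2^{-\mathrm{dist}(a,b)}\lambda_b(x)$ over the nodes $b$ of the subtree rooted at $a$.
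So each $\lambda_b(x)$ occurs on the left-hand side with total coefficient at most $1+\frac12+\frac14+\dots=2$.
It follows that $\sum_b\lambda_b(x)\geq th/(4p^2)$, and this sum is the number of rows $u$ with $x\in I(u)$.
$\blacksquare$

\section{Treewidth vs. $c$-pathwidth} \label{cpw}
We prove a statement stronger than the conjecture of \cite{RazSplit}. In a union of $c$ graphs of small pathwidth,
each vertex occupies one interval in each of $c$ separate path decompositions. We allow its $c$ intervals to lie anywhere on a common line.

\begin{theorem} \label{multi}
Let $K\geq\sum_{i=0}^c(2c^2)^i$. Assign to every vertex $v$ of $G_{K,t,h}$ a union $I(v)$ of at most $c$ intervals of integers,
so that the sets of adjacent vertices intersect. Then some integer belongs to at least $th/(4c^2)$ of these sets.
\end{theorem}

{\bf Proof.}
Suppose that every integer belongs to fewer than $th/(4c^2)$ sets, and let $a$ be a leaf of $T_{K,h}$.
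The intervals of the rows of $U(a)$ have at most $2c(K+1)t$ endpoints. Fewer than $(K+1)t^2h$ vertices $v$ have one of these
endpoints in $I(v)$. Hence $a$ has a column $v$ for which $I(v)$ contains none of them.

If an interval of $v$ meets an interval of a row $u\in U(a)$, it is contained in that interval, because it avoids both endpoints.
Choose one point from each interval of $v$. As $v$ is adjacent to all of $U(a)$, these at most $c$ points meet $I(u)$ for every
$u\in U(a)$. This holds for every leaf, so Lemma \ref{intervals} with $d=p=c$ gives a contradiction.
$\blacksquare$

\begin{corollary} \label{conj}
For every $c\geq 1$ there is $\alpha_c>0$ with the following property. For every sufficiently large $k$, there are infinitely many bipartite
graphs $G$ of treewidth between $\alpha_ck$ and $k$ whose $c$-pathwidth is at least $\alpha_ck\log|V(G)|$.
\end{corollary}

{\bf Proof.}
Let $K=\sum_{i=0}^c(2c^2)^i$, $k\geq 8c^2(K+1)$, $t=\lfloor k/(K+1)\rfloor$ and $h\geq\log k$. Put $G=G_{K,t,h}$.
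By Lemma \ref{size}, the treewidth of $G$ is at most $k$. It is at least $t\geq k/(2K+2)$, because $G$ contains a complete bipartite graph with $t$ vertices in each part.

Suppose that $G$ is the union of $c$ graphs of pathwidth at most $w$. Write their path decompositions one after another, number the bags
consecutively, and let $I(v)$ be the set of numbers of the bags containing $v$. These sets satisfy the assumptions of Theorem \ref{multi},
so $w+1\geq th/(4c^2)$. Using $t\geq 8c^2$ and Lemma \ref{size}, we obtain
\[ w\geq\frac{th}{8c^2}\geq\frac{k\log|V(G)|}{32c^2(K+1)\log(16K)}. \]
We take $\alpha_c$ to be the reciprocal of the last denominator.
$\blacksquare$

The graphs of Corollary \ref{conj}, taken over all large $k$, form a class of unbounded treewidth in which the $c$-pathwidth is at least
$\alpha_c\cdot tw(G)\cdot\log|V(G)|$. This is Conjecture 1 of \cite{RazSplit}.

\begin{thebibliography}{99}

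\bibitem{AFSSV}
M.~Anderson, M.~A. Forbes, R.~Saptharishi, A.~Shpilka and B.~L. Volk.
Identity testing and lower bounds for read-$k$ oblivious algebraic branching programs.
arXiv:1511.07136.

\bibitem{SDD}
A.~Darwiche.
SDD: A new canonical representation of propositional knowledge bases.
In \emph{IJCAI}, 2011.

\bibitem{DOSV}
G.~Ding, B.~Oporowski, D.~P. Sanders and D.~Vertigan.
Partitioning graphs of bounded tree-width.
\emph{Combinatorica}, 18, 1998.

\bibitem{FPV}
A.~Ferrara, G.~Pan and M.~Y. Vardi.
Treewidth in verification: Local vs. global.
In \emph{LPAR}, 2005.

\bibitem{HMP}
D.~Haun, L.~Merker and S.~Pupyrev.
Forbidden patterns in mixed linear layouts.
In \emph{STACS}, 2025. arXiv:2412.12786.

\bibitem{HR}
L.~S. Heath and A.~L. Rosenberg.
Laying out graphs using queues.
\emph{SIAM Journal on Computing}, 21, 1992.

\bibitem{Hrom}
J.~Hromkovi\v{c}.
Fooling a two-way nondeterministic multihead automaton with reversal number restriction.
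\emph{Acta Informatica}, 22, 1985.

\bibitem{Monien}
B.~Monien.
How to find long paths efficiently.
\emph{Annals of Discrete Mathematics}, 25, 1985.

\bibitem{Queue}
Queue-number is not bounded by stack-number or by a polynomial in treewidth.
Preprint, arXiv:2612.47359.

\bibitem{RazKR}
I.~Razgon.
On OBDDs for CNFs of bounded treewidth.
In \emph{KR}, 2014. arXiv:1308.3829.

\bibitem{Raz}
I.~Razgon.
On oblivious branching programs with bounded repetition that cannot efficiently compute CNFs of bounded treewidth.
arXiv:1510.02951.

\bibitem{RazRO}
I.~Razgon.
On the read-once property of branching programs and CNFs of bounded treewidth.
\emph{Algorithmica}, 75(2):277--294, 2016.

\bibitem{RazSplit}
I.~Razgon.
The splitting power of branching programs of bounded repetition and CNFs of bounded width.
arXiv:2201.02173.

\bibitem{Tardos}
G.~Tardos.
Transversals of $2$-intervals, a topological approach.
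\emph{Combinatorica}, 15, 1995.

\bibitem{Wiechert}
V.~Wiechert.
On the queue-number of graphs with bounded tree-width.
arXiv:1608.06091.

\bibitem{YR}
A.~C. Yao and R.~L. Rivest.
$k+1$ heads are better than $k$.
\emph{Journal of the ACM}, 25, 1978.

\end{thebibliography}
\end{document}
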